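# Private Multi-Task Learning: Optimal Rates for Every Relationship Matrix and Faster Nonconvex Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-task learning (MTL), each client trains its own model and a penalty ties the models together. Hu, Wu and Smith analyzed the mean-regularized penalty under client-level billboard privacy. Their utility bounds contain terms that do not decrease with the number of clients, and they left other penalties open. For strongly convex losses, we determine the minimax excess objective for **every** positive semidefinite relationship matrix. The result is tight up to a universal constant under concentrated privacy, and up to $O(\log(1/\delta))$ under $(\epsilon,\delta)$-privacy. The rate is the value of a semidefinite program, a billboard algorithm attains it, and the lower bound holds for all jointly private algorithms. For nonconvex mean-regularized MTL with $m$ clients, we obtain average gradient norm $O(m^{-2/3})$ and root-mean-square gradient norm $O(m^{-4/7})$. Neither bound depends on the smoothness of the losses.

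## 1 Introduction

Clients with different but related data often do best with separate models that are trained together. Joint training, however, lets one client's model reveal another client's data. The billboard model addresses this risk: a server posts differentially private messages, and each client computes its model from those messages and its own data.

Hu, Wu and Smith (2023) brought this model to mean-regularized MTL. Consider $m$ clients, dimension $d$, penalty weight $\lambda$, clipping norm $\gamma$ and $E$ local steps. Their Theorem 3 bounds the mean squared gradient of nonconvex local objectives by
$$O\Big(\frac{d\gamma^2}{m}\Big)+O\Big(\frac{\lambda B}{E}\Big)+O\Big(\frac{\log(1/\delta)}{mE\epsilon^2}\Big),\tag{1}$$
where $B$ is the largest local objective value during training. Their Theorem 5, for strongly convex losses, has an additive $O(B)$ term that persists for all $m$ and $E$. They give no lower bound, and they propose arbitrary relationship matrices $\Omega$ as future work.

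We improve both theorems. Let $\rho$ be the concentrated privacy parameter, which corresponds to $\epsilon^2/\log(1/\delta)$ up to a constant, and write
$$\alpha=\frac{\sqrt d}{m\sqrt\rho}.$$
Below, $G$ is a Lipschitz constant, $\mu$ is the strong convexity parameter, and $\Delta$ is the initial suboptimality. Our contributions are as follows.

- **The optimal rate for every $\Omega$.** For strongly convex losses, the minimax excess objective is $\Theta(G^2\Gamma_{\mu I+\lambda\Omega}(d/\rho))$, where $\Gamma$ is an explicit semidefinite program (Theorems 3 and 4). The constants are universal, and there is no condition on $m$, $d$ or smoothness. In particular, billboard algorithms are optimal among all jointly private algorithms.
- **Explicit rates.** We reduce the program to two scalar variables for all vertex-transitive task graphs (Section 5). For mean regularization the optimal rate is
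$$\Theta\Big(\frac{G^2}{\mu}\Big(\frac{\lambda}{\lambda+\mu}\Big)^2\min\{1,\alpha^2\}\Big).$$
- **Faster nonconvex convergence.** For mean regularization and every $\lambda>0$, we obtain average gradient norm $O((G\lambda\Delta\alpha^2)^{1/3})$. For the mean squared gradient we obtain $O(\alpha^{8/7})$ with probability $0.9$, in place of (1) (Theorem 2).

## 2 Background and Related Work

**Multi-task and federated learning.** Mean regularization is due to Evgeniou and Pontil (2004). It is a special case of the relationship penalties used by Zhang and Yeung (2010), which Smith et al. (2017) applied to federated learning. Dinh et al. (2020) rewrite the mean-regularized problem as a single-model problem over the clients' Moreau envelopes.

**Differentially private MTL.** Joint privacy was introduced by Kearns et al. (2014), and the billboard model by Hsu et al. (2014). Hsu et al. (2016) solve convex programs with few coupling constraints under joint privacy. The work closest to ours is Hu et al. (2023). Other client-level upper bounds cover low-rank and group-sparse penalties (Liang et al., 2018), shared linear representations (Jain et al., 2021; Snedeker et al., 2025), and convex models with global and local parameters (Bietti et al., 2022). Bellet et al. (2018) and Liu et al. (2022) use graph and mean penalties but protect single records. In Krichene et al. (2023), users contribute to several tasks whose models are released.

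None of these papers characterizes the client-level rate for a given $\Omega$. Aliakbarpour et al. (2024) exhibit problems on which billboard algorithms are much worse than general jointly private algorithms. Our results rule out such a separation for the strongly convex objectives studied here.

**Private optimization of one model.** For strongly convex losses, the optimal rate is of order $G^2\alpha^2/\mu$ up to logarithms (Bassily et al., 2014). For $L$-smooth nonconvex losses, noisy gradient descent reaches gradient norm of order $\alpha^{1/2}$ (Zhang et al., 2017). Variance reduction gives $\alpha^{2/3}$, with constants depending on $L$ (Tran and Cutkosky, 2022; Arora et al., 2023). Lowy et al. (2024) improve this in low dimension using the exponential mechanism.

When $\lambda\ge2L$, the Moreau envelopes are $O(L)$-smooth and these nonconvex results transfer to mean-regularized MTL. We claim no improvement over them in that range. When $\lambda\le L$, the envelopes need not be differentiable, and to our knowledge no exponent better than $1/2$ was known.

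**Techniques we build on.** Algorithm 1 uses the recursive momentum estimator of Cutkosky and Orabona (2019), made private by Wang et al. (2019). Tran and Cutkosky (2022) combine private momentum with normalized steps. Algorithm 2 uses a factorization mechanism (Li et al., 2015) and the averaging scheme of Lacoste-Julien et al. (2012).

Factorization mechanisms are known to be nearly optimal for linear queries on large datasets (Edmonds et al., 2020) and among unbiased mechanisms (Nikolov and Tang, 2023). From those papers we take the idea of bounding the error covariance one direction at a time. We combine it with a correlation argument in the style of fingerprinting (Bun et al., 2014; Dwork et al., 2015) and with Gaussian sign rounding (Goemans and Williamson, 1995). This lets us handle biased mechanisms, any number of clients, and joint privacy.

## 3 Multi-Task Learning Setup and Privacy Formulation

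### 3.1 Problem Setup

Client $k\in\{1,\dots,m\}$ holds a private loss $l_k:\mathbb R^d\to\mathbb R$. The models $w_k$ are the rows of $W\in\mathbb R^{m\times d}$. Given $\lambda>0$ and a fixed public matrix $\Omega\succeq0$, the objective is
$$F(W)=\frac1m\Big[\sum_{k=1}^m l_k(w_k)+\frac\lambda2\operatorname{tr}(W^\top\Omega W)\Big].\tag{2}$$

**Mean regularization.** Take $\Omega=I-\frac1m\mathbf 1\mathbf 1^\top$, and let a bar denote an average over clients. Then
$$F(W)=\frac1m\sum_kf_k(w_k;\bar w),\qquad f_k(w;v)=l_k(w)+\frac\lambda2\|w-v\|^2 .$$
Gradients of $f_k$ are taken in the first argument, so $m\nabla_{w_k}F(W)=\nabla f_k(w_k;\bar w)$. For $p\in[1,\infty]$ we measure stationarity by
$$\mathrm{Stat}_p(W)=\Big(\frac1m\sum_k\|\nabla f_k(w_k;\bar w)\|^p\Big)^{1/p}.$$
The bound (1) concerns the analogue of $\mathrm{Stat}_2^2$ with the server's estimate in place of $\bar w$. We use the true mean, because gradients at an arbitrary reference point can be made zero without any communication.

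### 3.2 Privacy Formulation

Two inputs are *$k$-neighbors* if they differ only in $l_k$. Two distributions $P,P'$ are *$(\epsilon,\delta)$-close* if $P(\mathcal E)\le e^\epsilon P'(\mathcal E)+\delta$ for every event $\mathcal E$, and vice versa. They are *$\rho$-close* if, for every order $\omega>1$, their Rényi divergences in both directions are at most $\rho\omega$. The second notion is zero-concentrated differential privacy (Bun and Steinke, 2016). The following definitions apply to either notion.

**Definition 1 (Joint privacy).** An algorithm is *jointly private* if, for every $k$, the laws of $(w_j)_{j\ne k}$ on any two $k$-neighbors are close.

**Definition 2 (Billboard privacy).** An algorithm is *billboard private* if it posts a transcript whose laws on any two neighbors are close, and each $w_k$ is computed from that transcript and $l_k$.

Billboard privacy implies joint privacy by post-processing. We use three facts from Bun and Steinke (2016):

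1. Adding $\mathcal N(0,\sigma^2I)$ to a query of Euclidean sensitivity $z$ is $z^2/(2\sigma^2)$-private.
2. The parameters $\rho$ add under adaptive composition.
3. $\rho$-closeness implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-closeness.

Thus $\rho=\epsilon^2/(9\log(1/\delta))$ gives $(\epsilon,\delta)$-privacy whenever $\epsilon\le1$ and $\delta\le1/4$.

## 4 Private Multi-Task Learning without an Error Floor

We present two algorithms (Section 4.1), their privacy and utility guarantees (Sections 4.2 and 4.3), and a lower bound (Section 4.4). Proofs are in the appendix.

### 4.1 Algorithms

As in Hu et al. (2023), the server is trusted. We write $\mathrm{clip}_z$ for projection onto the centered ball of radius $z$.

**Nonconvex losses.** A small change in the server's model can make a nonconvex client's best response jump, and jumps are expensive to report privately. Algorithm 1 therefore limits every client's speed. The server tracks the difference between its own model $v$ and the mean $\bar w$ from small increments, and it discounts old noise.

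We state the algorithm in units where $G=\lambda=1$. To reach these units, replace $l_k$ by $w\mapsto(\lambda/G^2)\,l_k(Gw/\lambda)$. This changes $L$ to $L/\lambda$ and $\Delta$ to $\lambda\Delta/G^2$, and it divides $\mathrm{Stat}_p$ by $G$.

> **Algorithm 1: Private mean tracking**
>
> **Input:** $T,E,r,\theta,\zeta$. Set $\sigma^2=50r^2T/(m^2\rho)$ and $w_k^0=v^0=g^0=0$. Write $u_k^t=v^t-w_k^t$.
>
> For $t=0,\dots,T-1$:
> 1. Client $k$ starts at $w_k^{t,0}=w_k^t$ and takes $E$ steps
> $$w_k^{t,j+1}=w_k^{t,j}-\frac rE\,\frac{\nabla f_k(w_k^{t,j};v^t)}{\|\nabla f_k(w_k^{t,j};v^t)\|},$$
> with $0/0=0$. It sets $w_k^{t+1}=w_k^{t,E}$.
> 2. Everyone computes $v^{t+1}=v^t-\dfrac r2\,\dfrac{g^t}{\max\{\theta,\|g^t\|\}}$.
> 3. Client $k$ sends $z_k^t=\mathrm{clip}_{5r}\big(u_k^{t+1}-(1-r)u_k^t\big)$.
> 4. The server posts $g^{t+1}=(1-r)g^t+\bar z^t+\mathcal N(0,\sigma^2I)$.
>
> **Output:** The server posts a uniform pair $(t,j)$ with $0\le t<T$ and $0\le j<E$. Starting at $w_k^{t,j}$, client $k$ runs gradient descent on $f_k(\cdot;v^t)$ with step size $1/(L+1)$ for as long as the gradient norm exceeds $\zeta$. It outputs the resulting point $\widehat w_k$.

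**Strongly convex losses.** Write $l_k=\phi_k+\frac\mu2\|\cdot\|^2$ with $\mu>0$ and $\phi_k$ convex, and set $H=\mu I+\lambda\Omega$. A step preconditioned by $H$ requires $H^{-1}Y$, where the rows of $Y$ are subgradients of the $\phi_k$. We split $H^{-1}$ into three parts:

- a diagonal part $D$, which the clients apply locally at no privacy cost;
- a part $A$, which the server releases with noise of covariance proportional to $\Sigma$;
- a remainder, which is dropped.

Call a triple $(D,A,\Sigma)$ of $m\times m$ matrices a *design* if $D$ is diagonal and $(Ae_k)(Ae_k)^\top\preceq\Sigma$ for every $k$. Equivalently, $A=\Sigma^{1/2}M$ for a matrix $M$ whose columns have norm at most one. Let $\mathcal K=\{K\succeq0:K_{kk}=1\text{ for all }k\}$. For $s>0$, define
$$\beta(C)=\max_{K\in\mathcal K}\operatorname{tr}(HCKC^\top),\qquad
\Gamma_H(s)=\frac1m\min_{(D,A,\Sigma)}\Big\{\beta(H^{-1}-D-A)+s\operatorname{tr}(H\Sigma)\Big\}.\tag{3}$$

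The minimum is attained: a bound on the objective bounds $\Sigma$, hence $A$, and then $D$ (take $K=I$). By semidefinite duality, $\beta(C)$ is the least trace of a diagonal matrix dominating $C^\top HC$. Schur complements therefore turn (3) into a semidefinite program of size polynomial in $m$, involving no private data. Directly from (3),
$$\Gamma_H(s)\le\Gamma_H(cs)\le c\,\Gamma_H(s)\qquad(c\ge1).\tag{4}$$

> **Algorithm 2: Private factorized MTL**
>
> **Input:** $T$ and a design attaining $\Gamma_H(d/\rho)$, with $A=\Sigma^{1/2}M$. Set $\sigma^2=2G^2T/\rho$, $\eta_t=2/(t+1)$ and $W^1=0$.
>
> For $t=1,\dots,T$:
> 1. Client $k$ sends $y_k^t$, a subgradient of $\phi_k$ at $w_k^t$ chosen by a fixed rule and clipped to norm $G$. These vectors are the rows of $Y^t$.
> 2. The server posts $V^t=\Sigma^{1/2}(MY^t+N^t)$, where $N^t$ has independent $\mathcal N(0,\sigma^2)$ entries.
> 3. Client $k$ reads row $v_k^t$ and sets $w_k^{t+1}=(1-\eta_t)w_k^t-\eta_t(v_k^t+D_{kk}y_k^t)$.
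>
> **Output:** $\widehat w_k=\frac{2}{T(T+1)}\sum_{t=1}^Tt\,w_k^t$.

**Remark (Partial participation).** If only $q$ uniformly sampled clients can be reached at a time, the server can wait until it has heard from everyone before posting. This multiplies the expected number of rounds by $O((m/q)\log(2m))$ and leaves privacy and accuracy unchanged.

### 4.2 Privacy Analysis

**Theorem 1.** *Algorithms 1 and 2 are $\rho$-billboard private.*

Because the messages are clipped, privacy does not depend on the Lipschitz assumptions used below. The proof is in Appendix A.1.

### 4.3 Convergence Analysis

**Theorem 2 (Convergence under nonconvex loss).** *Consider the mean-regularized objective. Let each $l_k$ be $G$-Lipschitz and $L$-smooth, and let $\Delta>0$ satisfy $F(0)-\inf F\le\Delta$. Fix $p\in[1,\infty]$ and put*
$$a=\Big(\frac{\lambda\Delta\alpha^2}{G^2}\Big)^{1/(4-1/p)}.$$
*If $a\le1$, then Algorithm 1 with the parameters (5) satisfies*
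$$\mathbb E\,\mathrm{Stat}_p(\widehat W)\le175\,G\,a .$$
*It uses $T=\lceil\lambda\Delta G^{-2}a^{-(4-2/p)}\rceil$ rounds, each with $E=\lceil1+L/\lambda\rceil$ local steps. If $a>1$, the output $W=0$ satisfies the same bound.*

The proof is in Appendix A.2. The rates for $p=1,2,\infty$ are $\alpha^{2/3}$, $\alpha^{4/7}$ and $\alpha^{1/2}$. Smoothness affects only the amount of local computation.

To compare with (1), fix $G,\lambda,\Delta$ and take $p=2$. Markov's inequality gives, with probability at least $0.9$,
$$\frac1m\sum_k\big\|\nabla f_k(\widehat w_k;\bar{\widehat w})\big\|^2=O\bigg(\Big(\frac{d\log(1/\delta)}{m^2\epsilon^2}\Big)^{4/7}\bigg).$$
The term in $B$ is gone, and $d/m$ improves to $d^{4/7}/m^{8/7}$.

For the strongly convex case, let $\mathcal C(G,\mu)$ be the class of inputs for which every $\phi_k=l_k-\frac\mu2\|\cdot\|^2$ is convex and $G$-Lipschitz.

**Theorem 3 (Convergence under strongly convex loss).** *For every $\Omega\succeq0$, every $\rho>0$ and every input in $\mathcal C(G,\mu)$, Algorithm 2 satisfies*
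$$\mathbb EF(\widehat W)-\min F\le32\,G^2\,\Gamma_H(d/\rho)+\frac{32G^2}{\mu T}.$$

The proof, in Appendix A.3, uses the bound $G$ only on subgradients at the iterates. The first term does not grow with $T$, so the second can be made as small as desired.

### 4.4 Lower Bound

**Theorem 4.** *Fix any $m,d\ge1$ and $\Omega\succeq0$.*

*(a) Let $0<\rho\le1$. Every $\rho$-jointly private algorithm has an input in $\mathcal C(G,\mu)$ on which*
$$\mathbb EF(\widehat W)-\min F\ge\frac{G^2}{264}\,\Gamma_H(d/\rho).$$

*(b) Let $0<\epsilon\le1$ and $\delta\le\epsilon^2/(4d)$. Every $(\epsilon,\delta)$-jointly private algorithm has an input in $\mathcal C(G,\mu)$ on which*
$$\mathbb EF(\widehat W)-\min F\ge\frac{G^2}{1000}\,\Gamma_H(d/\epsilon^2).$$

The hard losses are quadratics with Hessian $\mu I$, so assuming smoothness cannot improve the rate. The proof, in Appendix A.4, extracts a design from an arbitrary algorithm. Its linear regression coefficients give $D+A$, and its error covariance gives $\Sigma$. Joint privacy leaves one entry in each column unconstrained, and those entries form $D$.

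Combining Theorems 1, 3 and 4 with (4) gives the characterization.

**Corollary 5.** *For $0<\rho\le1$, the minimax excess objective over $\mathcal C(G,\mu)$ lies between $\frac1{264}G^2\Gamma_H(d/\rho)$ and $32G^2\Gamma_H(d/\rho)$, under both billboard and joint privacy. For $(\epsilon,\delta)$ as in Theorem 4(b) with $\delta>0$, it equals $G^2\Gamma_H(d/\epsilon^2)$ up to a factor $O(\log(1/\delta))$.*

## 5 Explicit Rates

Call $\Omega$ *homogeneous* if each of its spectral projectors has constant diagonal. The Laplacian of any vertex-transitive weighted graph is homogeneous, because its projectors commute with the graph's automorphisms. Examples include rings, tori and hypercubes.

**Proposition 6.** *If $\Omega$ is homogeneous and $H$ has eigenvalues $h_1,\dots,h_m$, then*
$$\Gamma_H(d/\rho)=\min_{\kappa\in\mathbb R,\ b\ge0}\bigg\{b^2+\alpha^2\Big(\sum_{i=1}^m\big(|h_i^{-1/2}-\kappa h_i^{1/2}|-b\big)_+\Big)^2\bigg\}.$$

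**Corollary 7.** *Split the clients into $c\le m/2$ equal clusters, and regularize each model toward the mean of its cluster. For $0<\rho\le1$, the minimax excess objective under billboard or joint privacy is*
$$\Theta\Big(\frac{G^2}{\mu}\Big(\frac\lambda{\lambda+\mu}\Big)^2\min\Big\{1,\frac{c^2d}{m^2\rho}\Big\}\Big).$$

Both results are proved in Appendix A.5. The case $c=1$ is the objective of Hu et al. (2023). They support their nonvanishing term with an example in which the objective stays positive. Corollary 7 shows that the excess over the minimum nevertheless decays as $m^{-2}$.

**Remark (Ordinary privacy).** Suppose all $m$ models together must be private. Algorithm 2 meets this requirement when $D=0$. Conversely, inequality (12) below then holds for all $u$, so the lower bound produces a design with $D=0$. The minimax rate is therefore given by (3) restricted to $D=0$, or by Proposition 6 with $\kappa=0$. For mean regularization and $\rho\le1$, this value is at least
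$$\min_{b\ge0}\big\{b^2+((\mu+\lambda)^{-1/2}-b)_+^2\big\}=\frac1{2(\mu+\lambda)}$$
for every $m$. This is a theoretical counterpart to the failure of ordinary privacy that Hu et al. observed experimentally.

## 6 Conclusion and Future Work

We characterized client-level private MTL with strongly convex losses for every fixed relationship matrix. We also gave faster nonconvex rates for mean regularization that do not depend on smoothness. We have not shown that these nonconvex exponents are optimal. It also remains open to close the $\log(1/\delta)$ gap in Corollary 5 and to treat a matrix $\Omega$ learned from the private data.

## A Appendix

### A.1 Privacy Analysis: Proof of Theorem 1

Fix two $k$-neighbors and the posts made before round $t$. A client's state is a function of its own loss and these posts. Hence every client other than $k$ sends the same message on both inputs.

In Algorithm 1, the query $(1-r)g^t+\bar z^t$ therefore has sensitivity at most $10r/m$. The round costs $100r^2/(2m^2\sigma^2)=\rho/T$.

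In Algorithm 2, the query $MY^t$ changes by $(Me_k)(y-y')^\top$ with $\|y\|,\|y'\|\le G$. This has Frobenius norm at most $2G$, so the round costs $4G^2/(2\sigma^2)=\rho/T$. Multiplication by $\Sigma^{1/2}$ is post-processing.

By composition, both transcripts are $\rho$-private. The pair $(t,j)$ is independent of the data, and each output $\widehat w_k$ is computed from the transcript and $l_k$. ∎

### A.2 Convergence Analysis (Nonconvex): Proof of Theorem 2

Work in units where $G=\lambda=1$, so that $a^{4-1/p}=\alpha^2\Delta$. Since $\mathrm{Stat}_p(0)\le1$, we may assume $a\le1$. Choose
$$b=a^{2-1/p},\quad\theta=a^{1/p},\quad\zeta=a^{1-1/p},\quad T=\Big\lceil\frac{\Delta}{b^2}\Big\rceil,\quad r=\frac{\Delta}{bT},\quad E=\lceil L+1\rceil.\tag{5}$$
These parameters satisfy
$$r\le b\le a\le1,\qquad\zeta\le1,\qquad b\theta=a^2,\qquad b/\zeta=a,\qquad\alpha^2rT=a^2 .$$

**Lemma 1.** *For all $k,t,j$ we have $\|w_k^{t,j}-v^t\|\le7/2$, and clipping never changes a message. The error $e^t=g^t-\bar u^t$ satisfies $\mathbb E\|e^t\|^2\le50a^2$.*

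*Proof.* Put $h=r/E\le1$ and $x_j=w_k^{t,j}-v^t$. The local gradient is $x_j+y$ for some $\|y\|\le1$. If $\|x_j\|\ge2$, this gradient makes an angle of at most $\pi/6$ with $x_j$. Using $h\le\|x_j\|/2$, we get
$$\|x_{j+1}\|^2\le\|x_j\|^2-\sqrt3\,h\|x_j\|+h^2\le\|x_j\|^2-h\|x_j\|\le(\|x_j\|-h/2)^2 .$$
If $\|x_j\|<2$, then $\|x_{j+1}\|\le3$. Induction on $j$ gives $\|x_j\|\le\max\{3,\|x_0\|-jh/2\}$.

The server moves by at most $r/2$, so
$$\|u_k^{t+1}\|\le\|x_E\|+r/2\le\max\{7/2,\|u_k^t\|\}.$$
Since $u_k^0=0$, the first claim follows.

An unclipped message has norm at most $\|u_k^{t+1}-u_k^t\|+r\|u_k^t\|\le\frac32r+\frac72r=5r$, so clipping is inactive. Consequently $e^0=0$ and $e^{t+1}=(1-r)e^t+\mathcal N(0,\sigma^2I)$, with fresh noise in each round. Therefore
$$\mathbb E\|e^t\|^2\le\frac{d\sigma^2}{1-(1-r)^2}\le\frac{d\sigma^2}r=50\alpha^2rT=50a^2.\qquad∎$$

**Descent.** Let $\Psi(W,v)=\frac1m\sum_kf_k(w_k;v)$. Then $\Psi(W,v)\ge F(W)$ and $\Psi(0,0)=F(0)$. Define
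$$\chi_k^{t,j}=\|\nabla f_k(w_k^{t,j};v^t)\|,\qquad\psi^t=\frac{\|g^t\|^2}{\max\{\theta,\|g^t\|\}} .$$
Each $f_k(\cdot;v^t)$ is $(L+1)$-smooth, and $E\ge L+1$. Summing the smoothness inequality over the local steps gives
$$\Psi(W^{t+1},v^t)-\Psi(W^t,v^t)\le-\frac rE\sum_{j<E}\bar\chi^{t,j}+\frac{r^2}2 .\tag{6}$$

For the server's step we use $\|v^{t+1}-v^t\|\le r/2$, $\|\bar w^{t+1}-\bar w^t\|\le r$ and $\bar u^t=g^t-e^t$:
$$\begin{aligned}
\Psi(W^{t+1},v^{t+1})-\Psi(W^{t+1},v^t)&=\langle v^t-\bar w^{t+1},v^{t+1}-v^t\rangle+\tfrac12\|v^{t+1}-v^t\|^2\\
&\le-\frac r2\,\frac{\langle g^t-e^t,g^t\rangle}{\max\{\theta,\|g^t\|\}}+\frac{5r^2}8\\
&\le-\frac r4\psi^t+\frac r{4\theta}\|e^t\|^2+\frac{5r^2}8 .
\end{aligned}\tag{7}$$
The last line uses $\langle e^t,g^t\rangle\le\frac12\|e^t\|^2+\frac12\|g^t\|^2$.

Add (6) and (7), sum over $t$, take expectations, and divide by $rT$. From now on, $(t,j)$ denotes the random output pair. We obtain
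$$\mathbb E\bar\chi^{t,j}+\frac14\mathbb E\psi^t\le\frac\Delta{rT}+\frac98r+\frac{50a^2}{4\theta}\le15b .\tag{8}$$
Since $\|g^t\|\le\sqrt{\theta\psi^t}+\psi^t$, this gives $\mathbb E\|g^t\|\le\sqrt{60}\,a+60b\le68a$. By Lemma 1, $\mathbb E\|e^t\|\le8a$. Hence $\mathbb E\|\bar u^t\|\le76a$.

**The output step.** Gradient descent terminates because $f_k(\cdot;v^t)$ is smooth and bounded below. Let $\widehat\chi_k=\|\nabla f_k(\widehat w_k;v^t)\|$. Only clients with $\chi_k^{t,j}>\zeta$ move, so $\widehat\chi_k\le\min\{\zeta,\chi_k^{t,j}\}$.

For finite $p$ we have $\zeta^{p-1}b=a^p$. Jensen's inequality and (8) give
$$\mathbb E\Big(\frac1m\sum_k\widehat\chi_k^{\,p}\Big)^{1/p}\le\big(\zeta^{p-1}\,\mathbb E\bar\chi^{t,j}\big)^{1/p}\le15a .\tag{9}$$
For $p=\infty$ the same bound holds because $\zeta=a$.

The fraction of clients that move is at most $\bar\chi^{t,j}/\zeta$. Each of them ends within distance $1+\zeta\le2$ of $v^t$, because $\|\nabla l_k\|\le1$. By Lemma 1, its displacement is at most $11/2$. Also $\|\bar w^{t,j}-\bar w^t\|\le r$. Thus
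$$\mathbb E\|\bar{\widehat w}-v^t\|\le\mathbb E\|\bar u^t\|+r+\frac{11}{2\zeta}\,\mathbb E\bar\chi^{t,j}\le(76+1+82.5)\,a\le160a .$$
Finally, $\|\nabla f_k(\widehat w_k;\bar{\widehat w})\|\le\widehat\chi_k+\|\bar{\widehat w}-v^t\|$. Minkowski's inequality and (9) give $\mathbb E\,\mathrm{Stat}_p(\widehat W)\le175a$. ∎

### A.3 Convergence Analysis (Convex): Proof of Theorem 3

Use the inner product $\langle U,V\rangle_H=\operatorname{tr}(U^\top HV)$. The function
$$\Phi(W)=mF(W)=\sum_k\phi_k(w_k)+\tfrac12\|W\|_H^2$$
is $1$-strongly convex in the associated norm. Let $W^*$ be its minimizer. Put $s=d/\rho$, $C=H^{-1}-D-A$ and $\beta=\beta(C)$.

Clipping is inactive on $\mathcal C(G,\mu)$, and the update is
$$W^{t+1}=W^t-\eta_t(W^t+Q^t),\qquad Q^t=(H^{-1}-C)Y^t+\Sigma^{1/2}N^t .$$

**Second moments.** The matrix $Y^t(Y^t)^\top/G^2$ is positive semidefinite with diagonal entries at most one. Adding a nonnegative diagonal matrix puts it in $\mathcal K$, so $\|CY^t\|_H^2\le G^2\beta$. We also have
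$$\|H^{-1}Y^t\|_H^2\le\frac{mG^2}{\mu},\qquad\mathbb E\|\Sigma^{1/2}N^t\|_H^2=d\sigma^2\operatorname{tr}(H\Sigma).$$
The noise is centered and independent of $Y^t$. Therefore
$$\mathbb E\|Q^t\|_H^2\le\Lambda:=\frac{2mG^2}\mu+2G^2\beta+2G^2Ts\operatorname{tr}(H\Sigma).$$
Each $W^t$ is a fixed convex combination of $0,-Q^1,\dots,-Q^{t-1}$. Hence $\mathbb E\|W^t\|_H^2\le\Lambda$ and $\mathbb E\|W^t+Q^t\|_H^2\le4\Lambda$.

**One step.** Let $\mathrm{gap}_t=\Phi(W^t)-\Phi(W^*)$. The matrix $W^t+H^{-1}Y^t$ is a subgradient of $\Phi$ at $W^t$ for our inner product, so
$$\langle W^t+H^{-1}Y^t,W^t-W^*\rangle_H\ge\mathrm{gap}_t+\tfrac12\|W^t-W^*\|_H^2 .$$
Strong convexity also gives $\mathrm{gap}_t\ge\frac12\|W^t-W^*\|_H^2$, and hence
$$\langle CY^t,W^t-W^*\rangle_H\le G^2\beta+\tfrac14\|W^t-W^*\|_H^2\le G^2\beta+\tfrac12\mathrm{gap}_t .$$
Write $x_t=\mathbb E\|W^t-W^*\|_H^2$. Expanding the square and using these two inequalities yields
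$$x_{t+1}\le(1-\eta_t)x_t-\eta_t\big(\mathbb E\,\mathrm{gap}_t-2G^2\beta\big)+4\eta_t^2\Lambda .$$

**Summation.** Multiply by $t/\eta_t=t(t+1)/2$ to get
$$t\big(\mathbb E\,\mathrm{gap}_t-2G^2\beta\big)\le\frac{t(t-1)}2x_t-\frac{t(t+1)}2x_{t+1}+8\Lambda .$$
The right side telescopes. By convexity of $\Phi$ and $T+1\ge2$,
$$\mathbb E\Phi(\widehat W)-\Phi(W^*)\le2G^2\beta+\frac{16\Lambda}{T+1}\le18G^2\beta+32G^2s\operatorname{tr}(H\Sigma)+\frac{32mG^2}{\mu T}.$$
Dividing by $m$ proves the theorem. ∎

### A.4 Lower Bound: Proof of Theorem 4

Set $\tau=\sqrt{2\rho}$ in case (a), and $\tau=e\cdot\epsilon$ in case (b).

**Lemma 2.** *Let $\xi\sim\mathcal N(0,I_d)$. Let $U\in\mathbb R^d$ be square integrable, with conditional law $P_\xi$ given $\xi$. Suppose that every two of the laws $P_\xi$ are close in the sense of case (a) or case (b). Then:*

1. *$|\mathbb E\langle\xi,U\rangle|\le\tau\,(\mathbb E\|U\|^2)^{1/2}$.*
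2. *For every bounded measurable $x:\mathbb R^d\to\mathbb R^d$ and an independent copy $\xi'$ of $\xi$,*
$$\mathbb E\|U-x(\xi)\|^2\ge\tfrac1{16}\,\mathbb E\|x(\xi)-x(\xi')\|^2 .$$

*Proof.* Let $\bar P$ be the marginal law of $U$.

*Part 1, case (a).* We have $\mathrm{KL}(P_\xi\|P_{\xi'})\le\rho$. By convexity, the mutual information $I(\xi;U)=\mathbb E\,\mathrm{KL}(P_\xi\|\bar P)$ is at most $\rho$. A distribution with mean $z$ has relative entropy at least $\|z\|^2/2$ with respect to $\mathcal N(0,I)$, by the Donsker–Varadhan inequality with test function $\langle z,\cdot\rangle$. Applying this to the law of $\xi$ given $U$ shows that $\mathbb E\|\mathbb E[\xi\mid U]\|^2\le2\rho$. The claim follows from Cauchy–Schwarz.

*Part 1, case (b).* Averaging over $\xi'$ shows that $P_\xi$ and $\bar P$ are $(\epsilon,\delta)$-close. Hence the measures
$$\nu_\xi^+=(P_\xi-e^\epsilon\bar P)_+\le P_\xi,\qquad\nu_\xi^-=(e^{-\epsilon}\bar P-P_\xi)_+\le\bar P$$
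each have mass at most $\delta$. The measure $P_\xi-\nu_\xi^++\nu_\xi^-$ lies between $e^{-\epsilon}\bar P$ and $e^\epsilon\bar P$. We can therefore write
$$P_\xi-\bar P=\varphi_\xi\bar P+\nu_\xi^+-\nu_\xi^-,\qquad|\varphi_\xi|\le e^\epsilon-1 .$$
Since $\mathbb E\xi=0$, we have $\mathbb E\langle\xi,U\rangle=\mathbb E\int\langle\xi,y\rangle\,d(P_\xi-\bar P)(y)$.

The term $\varphi_\xi\bar P$ contributes at most $(e^\epsilon-1)(\mathbb E\|U\|^2)^{1/2}$ in absolute value, because $\mathbb E|\langle\xi,y\rangle|\le\|y\|$. By Cauchy–Schwarz, each of the other two terms contributes at most
$$\Big(\mathbb E\!\int\|\xi\|^2d\nu_\xi^\pm\Big)^{1/2}\Big(\mathbb E\!\int\|y\|^2d\nu_\xi^\pm\Big)^{1/2}\le\sqrt{d\delta}\,(\mathbb E\|U\|^2)^{1/2}.$$
Finally, $e^\epsilon-1+2\sqrt{d\delta}\le(e-1)\epsilon+\epsilon=\tau$.

*Part 2.* The common part $P_\xi\wedge P_{\xi'}$ has mass at least $1/4$. In case (a), Pinsker's inequality gives mass at least $1-\sqrt{1/2}$. In case (b), the mass is
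$$\min_{\mathcal E}\{P_\xi(\mathcal E^c)+P_{\xi'}(\mathcal E)\}\ge e^{-\epsilon}(1-\delta)\ge\frac{3}{4e}.$$
Integrate the inequality $\|y-x(\xi)\|^2+\|y-x(\xi')\|^2\ge\frac12\|x(\xi)-x(\xi')\|^2$ against this common part, and average over $\xi,\xi'$. This gives $2\,\mathbb E\|U-x(\xi)\|^2\ge\frac18\mathbb E\|x(\xi)-x(\xi')\|^2$. ∎

Now fix a jointly private algorithm, and let $\mathcal R$ be its largest expected excess objective over the finite family of inputs
$$\phi_k(w)=-\frac G{\sqrt d}\langle x_k,w\rangle,\qquad x_k\in\{\pm1\}^d .$$
We may assume $\mathcal R<\infty$. Fix any $K\in\mathcal K$. We will construct a design that performs well against $K$.

**Step 1: A random input.** Let $\Theta,\Xi\in\mathbb R^{m\times d}$ be independent. The columns of $\Theta$ are i.i.d. $\mathcal N(0,K)$, and the entries of $\Xi$ are i.i.d. $\mathcal N(0,1)$. Put
$$Z=(\Theta+\Xi)/\sqrt2,\qquad X=\operatorname{sign}(Z),\qquad K'=(K+I)/2 .$$
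The columns of $Z$ have covariance $K'$, which is invertible and has unit diagonal. Write $x_k$ and $\xi_k$ for the rows of $X$ and $\Xi$.

Run the algorithm on the input given by $X$, and write its output as $(G/\sqrt d)\,W$. The minimizer of $F$ is $(G/\sqrt d)H^{-1}X$. Define
$$R=H^{-1}X-W,\qquad S=\tfrac1d\,\mathbb E[RR^\top].$$
The excess objective equals $\frac{G^2}{2md}\|R\|_H^2$, so
$$\frac{G^2}{2m}\operatorname{tr}(HS)\le\mathcal R .\tag{10}$$

**Step 2: Linear regression.** Define
$$B=\tfrac1d\mathbb E[WZ^\top](K')^{-1},\qquad C=\tfrac1d\mathbb E[RZ^\top](K')^{-1},\qquad c_0=\sqrt{2/\pi}.$$
For jointly Gaussian standard variables $z,z'$, we have $\mathbb E[\operatorname{sign}(z)z']=c_0\mathbb E[zz']$. Thus $\frac1d\mathbb E[XZ^\top]=c_0K'$. Moreover,
$$S-CK'C^\top=\tfrac1d\mathbb E[(R-CZ)(R-CZ)^\top]\succeq0 .$$
Together with $K\preceq2K'$, these facts give
$$B+C=c_0H^{-1},\qquad CKC^\top\preceq2S .\tag{11}$$

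Given $Z$, the output $W$ is independent of $\Xi$, and $\mathbb E[\Xi\mid Z]=(K')^{-1}Z/\sqrt2$. Hence $\mathbb E[W\Xi^\top]=dB/\sqrt2$. Equivalently, for all $u\in\mathbb R^m$,
$$u^\top Be_k=\frac{\sqrt2}d\,\mathbb E\langle\xi_k,W^\top u\rangle .$$

**Step 3: Joint privacy.** Fix $k$ and a vector $u$ with $u_k=0$. Put $h=H^{-1}u$ and
$$U=W^\top u-\sum_{j\ne k}h_jx_j=h_kx_k-R^\top u .$$
Condition on $\Theta$ and on all rows of $\Xi$ except $\xi_k$. The vectors $x_j$ for $j\neq k$ are then fixed, and changing $\xi_k$ changes only client $k$'s loss. Since $u_k=0$, the vector $U$ is a function of the other clients' outputs. Lemma 2 therefore applies conditionally.

Resampling $\xi_k$ replaces each entry in row $k$ of $Z$ by a Gaussian whose unconditional correlation with it is $1/2$. The sign changes with probability $\arccos(1/2)/\pi=1/3$. Applying part 2 of the lemma to $h_kx_k$ and averaging over the conditioning gives
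$$d\,u^\top Su=\mathbb E\|U-h_kx_k\|^2\ge\frac1{16}\cdot h_k^2\cdot\frac{4d}3=\frac{d\,h_k^2}{12}.$$
By the triangle inequality in $L^2$,
$$\mathbb E\|U\|^2\le(1+\sqrt{12})^2\,d\,u^\top Su\le20\,d\,u^\top Su .$$

The sum subtracted in the definition of $U$ is independent of $\xi_k$, so $\mathbb E\langle\xi_k,W^\top u\rangle=\mathbb E\langle\xi_k,U\rangle$. Part 1 of the lemma and Jensen's inequality now give
$$(u^\top Be_k)^2\le\frac{2\tau^2}{d^2}\,\mathbb E\|U\|^2\le\frac{40\tau^2}{d}\,u^\top Su .$$
With $\Sigma=(20\pi\tau^2/d)\,S$, this reads
$$\big(u^\top(B/c_0)e_k\big)^2\le u^\top\Sigma u\qquad\text{whenever }u_k=0 .\tag{12}$$

**Step 4: Extracting a design.** On the hyperplane $\{u_k=0\}$, the linear functional $u\mapsto u^\top(B/c_0)e_k$ is dominated by the seminorm $(u^\top\Sigma u)^{1/2}$. By the Hahn–Banach theorem, it extends to a functional $u\mapsto u^\top a_k$ that is dominated by this seminorm on all of $\mathbb R^m$. Thus $a_ka_k^\top\preceq\Sigma$, and $(B/c_0)e_k-a_k$ is a multiple of $e_k$.

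Let $A$ have columns $a_k$, and put $D=B/c_0-A$. Then $D$ is diagonal, so $(D,A,\Sigma)$ is a design. By (11), $H^{-1}-D-A=C/c_0$. With $s=d/\tau^2$, inequalities (10) and (11) give
$$\begin{aligned}
&\operatorname{tr}\big(H(H^{-1}-D-A)K(H^{-1}-D-A)^\top\big)+s\operatorname{tr}(H\Sigma)\\
&\qquad\le(\pi+20\pi)\operatorname{tr}(HS)\le\frac{132\,m\mathcal R}{G^2}.
\end{aligned}\tag{13}$$

**Step 5: Minimax.** We have found a design satisfying (13) for each $K\in\mathcal K$. The left side of (13) is continuous, convex in the design, and affine in $K$. The set of designs is convex, and $\mathcal K$ is convex and compact. Under these conditions, Sion's (1958) theorem allows the infimum over designs and the maximum over $K$ to be exchanged. Hence
$$\mathcal R\ge\frac{G^2}{132}\,\Gamma_H(d/\tau^2).$$
In case (a), $\tau^2=2\rho$. In case (b), $\tau^2=e^2\epsilon^2$ and $132e^2<1000$. Both claims now follow from (4). ∎

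### A.5 Explicit Rates: Proofs of Proposition 6 and Corollary 7

**Proof of Proposition 6.** Write $H=\sum_jh_jP_j$, where the $P_j$ are the spectral projectors of $\Omega$. If $P_j$ has rank $n_j$, its diagonal entries all equal $n_j/m$. Put $s=d/\rho=m^2\alpha^2$. Given $\kappa$ and $b$, define
$$x_j=h_j^{-1/2}-\kappa h_j^{1/2},\qquad t_j=(|x_j|-b)_+,\qquad t=\sum_jn_jt_j .$$
We must show that $\Gamma_H(s)=\min_{\kappa,b}\{b^2+\alpha^2t^2\}$.

*Upper bound.* Take
$$D=\kappa I,\qquad A=\sum_j\operatorname{sign}(x_j)\,t_jh_j^{-1/2}P_j,\qquad\Sigma=\frac tm\sum_j\frac{t_j}{h_j}P_j .$$
If $t=0$, then $A=\Sigma=0$. Otherwise $A=\Sigma^{1/2}M$ with $M=\sum_j\operatorname{sign}(x_j)\sqrt{mt_j/t}\,P_j$. Each column of $M$ has squared norm $\sum_j(mt_j/t)(n_j/m)=1$. In both cases we have a design, and $\operatorname{tr}(H\Sigma)=t^2/m$.

The remainder $C=H^{-1}-D-A$ satisfies $C^\top HC\preceq b^2I$, so $\beta(C)\le mb^2$. Thus $\Gamma_H(s)\le b^2+\alpha^2t^2$.

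*Lower bound.* Take any design, with $A=\Sigma^{1/2}M$ and $C=H^{-1}-D-A$. Set
$$\kappa=\frac{\operatorname{tr}D}{m},\qquad b=\sqrt{\beta(C)/m},\qquad y_j=\frac{h_j^{1/2}\operatorname{tr}(P_jA)}{n_j}.$$
Homogeneity gives $\operatorname{tr}(P_jD)=n_j\kappa$ and $(m/n_j)P_j\in\mathcal K$. By the definition of $\beta$ and Cauchy–Schwarz,
$$b^2\ge\frac{\|H^{1/2}CP_j\|_F^2}{n_j}\ge\frac{\big(\operatorname{tr}(P_jH^{1/2}CP_j)\big)^2}{n_j^2}=(x_j-y_j)^2 .$$
Hence $|y_j|\ge t_j$. The matrix $O=\sum_j\operatorname{sign}(y_j)P_j$ has operator norm at most one, so
$$t\le\sum_jn_j|y_j|=\operatorname{tr}(OH^{1/2}\Sigma^{1/2}M)\le\|H^{1/2}\Sigma^{1/2}\|_F\,\|M\|_F\le\sqrt{m\operatorname{tr}(H\Sigma)} .$$
Therefore $\frac1m\big(\beta(C)+s\operatorname{tr}(H\Sigma)\big)\ge b^2+\alpha^2t^2$. ∎

**Proof of Corollary 7.** Here $\Omega=I-P$, where $P$ averages within clusters, so $\Omega$ is homogeneous. The matrix $H$ has eigenvalue $\mu$ with multiplicity $c$, and eigenvalue $\mu+\lambda$ with multiplicity $m-c\ge c$. Let $x_0,x_1$ be the corresponding values of $x_j$, and put
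$$\nu=\frac{\lambda}{\sqrt\mu\,(\mu+\lambda)} .$$
For every $\kappa$ we have $x_0-\sqrt{\mu/(\mu+\lambda)}\,x_1=\nu$, so $\max\{|x_0|,|x_1|\}\ge\nu/2$. The choice $\kappa=1/(\mu+\lambda)$ gives $x_0=\nu$ and $x_1=0$.

For $x\ge0$, we have $\min_{b\ge0}\{b^2+z^2(x-b)_+^2\}=x^2z^2/(1+z^2)$. Taking $z=c\alpha$ in Proposition 6 yields
$$\frac{\nu^2}4\cdot\frac{c^2\alpha^2}{1+c^2\alpha^2}\le\Gamma_H(d/\rho)\le\nu^2\cdot\frac{c^2\alpha^2}{1+c^2\alpha^2}.$$
Corollary 5 completes the proof. ∎
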